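# When the Objective Learns the Queue: Wall-Clock Limits of High-Dimensional Non-Convex Federated Learning under Predictable Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-scheduler delays are random, but they persist and can be forecast. We show that an objective fixed before the delays are drawn can learn them from the iterates, which makes predictable queues nearly as costly as adversarial ones. We consider $K$ facilities, an $L$-smooth non-convex objective of unrestricted dimension with initial gap $\Delta$, dissimilarity $G$, any positive gradient noise, and a target gradient norm $\varepsilon$ below a small multiple of $G$. Local work is free. For any queue forecaster, one distribution of objectives defeats every protocol until the number of near-complete rounds plus the forecaster's log-loss reaches $\Omega(L\Delta/(\varepsilon^2\log^2K))$. We also determine the minimax wall-clock time for independent stationary queues in which a missed cutoff never improves the forecast. This holds in an explicit range of $\varepsilon$, up to logarithmic factors in time and accuracy, and allows heavy tails and long memory. The matching protocol weights each arrival by the inverse of its forecast probability.

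## 1 Introduction

Cross-facility federated learning (FL) trains one model on data held at $K$ computing centers, each behind a batch queue. FedQueue (Li et al., 2026) forecasts every facility's wait and aggregates what arrives before a cutoff. Its analysis asks for small forecast errors and measures progress per round. This leaves open the question behind the design: how soon can *any* protocol finish, and how does the answer depend on the predictability of the queues?

Two answers suggest themselves. If delays are exchangeable and unrelated to the data, the facilities that make a cutoff form a random sample. About $G^2/\varepsilon^2$ of them then determine the gradient to accuracy $\varepsilon$. If an adversary places the data after seeing the delays, the server must hear from all but about an $\varepsilon/G$ fraction of the facilities. These two waiting times can differ arbitrarily.

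Data are not placed with knowledge of the queues, so the first answer looks like the relevant one. We show that the second applies when the queues are predictable enough. The iterates record which facilities produced them, and a fixed smooth function can read this record and move the next useful gradient to other facilities.

Our contributions, under the assumptions of Section 5, are as follows. **(1) A fixed objective can act adaptively.** We turn any adaptive rule for testing which facilities respond into a fixed high-dimensional instance, subject to a load constraint set by $G/\varepsilon$. The overhead is $O(\log^2K)$, and the bound covers all randomized protocols with any finite amount of local work. **(2) Queue randomness helps only through forecast error.** For every joint law of the delays, each nat of forecast log-loss weakens the adversarial lower bound by at most a constant number of rounds. **(3) Minimax time under long memory.** For independent stationary queues in which a miss never improves the forecast, we give nearly matching bounds in terms of runs of missed cutoffs, in a stated range of $\varepsilon$.

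## 2 Related Work

### 2.1 Time Complexity of Parallel Optimization

Tyurin and Richtárik (2023) determine the optimal time for fixed worker speeds. Maranjyan and Richtárik (2025) attain the heterogeneous bound asynchronously, up to the choice of smoothness constant. The closest result to ours is Tyurin (2024), which treats arbitrary time-varying speeds. There the hard functions are chosen after the speeds, random speeds are handled by conditioning, and dissimilarity is not bounded. Begunov and Tyurin (2026) study independently resampled computation times. Alahyane et al. (2026) analyze an asynchronous method through a queueing network.

### 2.2 Correlated Client Availability

Wang and Ji (2022) and Rodio et al. (2023) prove upper bounds under correlated participation. Even (2023) and Beznosikov et al. (2023) prove lower bounds for optimization along one Markov chain of samples. Our bounds apply even when the facilities available at each instant form a uniform sample large enough to estimate any fixed gradient.

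### 2.3 Adaptive Data Analysis

An adaptive analyst can identify a sample from accurate answers (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Amir et al. (2021) build a fixed loss on which gradient descent overfits, and Livni (2022) transfers adaptive attacks to gradient estimation. We borrow the idea of tracing contributors from their answers. In our problem every facility may be heard many times, and the protocol may deliberately use slow facilities to mislead the objective.

### 2.4 Positioning

To our knowledge, these are the first lower bounds showing that predictability turns random participation into worst-case participation for an objective independent of the queues. The proofs use several known tools:

- Rotated chain functions (Carmon et al., 2020; Arjevani et al., 2023).
- Recursive amplification in the style of Valiant (1984).
- Projected multiplicative weights (Herbster and Warmuth, 2001).
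- Truncated likelihood ratios in the style of Simchowitz et al. (2018).
- Inverse-probability weights (Horvitz and Thompson, 1952).

The main new ingredient is a sequence of cones that amplifies the identity of a contributing facility without revealing the gradients of the others.

## 3 Problem Formulation

### 3.1 Problem Setup

Facility $k\in[K]$, with $K\ge2$, holds a differentiable function $F_k:\mathbb R^p\to\mathbb R$. The objective is $F=\frac1K\sum_kF_k$. A protocol *succeeds* if its output $\hat w$ satisfies $\|\nabla F(\hat w)\|\le\varepsilon$. An *instance* consists of a dimension, local objectives and gradient oracles satisfying Assumptions 5.1–5.3.

### 3.2 Job Timeline and Arrival Times

Time is discrete. A *trace* $q$ specifies the turnaround $q_k(t)\in\{1,2,\dots,\infty\}$ of a job submitted to facility $k$ at time $t$.

A protocol with horizon $T$ and local budget $Q<\infty$ may submit a job to every facility at every time. The job carries everything the server knows at submission. It makes up to $Q$ adaptive stochastic gradient queries and returns the answers at time $t+q_k(t)$. The server outputs $\hat w$ at time $T$. Protocols may be randomized and compute without restriction. In the lower bounds they may also know the entire trace in advance.

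A random trace is independent of the instance and of the gradient noise. Given its law, $T^*(\varepsilon)$ is the least horizon at which some protocol succeeds with probability at least $2/3$ on every instance.

### 3.3 Quorum Rounds and Missed Cutoffs

Let $D_k(t)=\min_{t'\ge t}\{t'+q_k(t')\}$, and let $D(t)$ be the $M$-th largest of these $K$ numbers. A *quorum round* starting at $t$ ends at $D(t)$, when all but at most $M-1$ facilities have replied. Write $b_M(q,T)$ for the number of terms of $D(0),D(D(0)),\dots$ that are at most $T$.

For an integer cutoff $\Lambda\ge1$, window $j$ consists of the times $j\Lambda\le t<(j+1)\Lambda$. Set $A_{k,j}=1$ if $q_k(t)\le\Lambda$ for some $t$ in that window. Otherwise set $A_{k,j}=0$ and say that $k$ *misses* the window. Define

$$
\mu_\Lambda(m)=\frac1K\sum_k\mathbb P(A_{k,0}=\dots=A_{k,m-1}=0),
$$

$$
\Lambda^*(\nu)=\min\Big\{\Lambda:\ \mu_\Lambda(m)\le\max\Big(\frac1\nu,\frac{K}{m\nu^2}\Big)\ \text{ for all } m\ge1\Big\}.\tag{1}
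$$

Thus $\Lambda^*(\nu)$ is the shortest cutoff at which long runs of misses are sufficiently rare.

## 4 Forecast-Weighted FL Algorithm

### 4.1 Server Algorithm Components

Let $\pi_{k,j}$ be the probability that $A_{k,j}=1$, conditional on the indicators $\mathbf 1\{q_k(t)\le\Lambda\}$ for $0\le t<j\Lambda$. The server knows the queue law and observes these indicators by submitting jobs, empty ones if necessary.

**Algorithm 1.** The inputs are $\Lambda$, $\nu$, a number of rounds $R$ and a batch size $E$. Set $w^{(0)}=0$ and $m_0=\lceil K/\nu\rceil$. For $r=0,\dots,R-1$:

1. Send $w^{(r)}$ to every facility throughout window $2r$, and wait until window $2r+1$ ends.
2. Set $\alpha_k=A_{k,2r}/\pi_{k,2r}$ if $\pi_{k,2r}>1/(2m_0)$, and $\alpha_k=0$ otherwise.
3. If $\sum_k\alpha_k<K/2$, keep the model unchanged. Otherwise take one on-time reply $g_k$ from each facility with $\alpha_k>0$ and set
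$$w^{(r+1)}=w^{(r)}-\frac1L\,\frac{\sum_k\alpha_kg_k}{\sum_k\alpha_k}.$$

Output one of $w^{(0)},\dots,w^{(R-1)}$ uniformly at random.

### 4.2 Client Algorithm Components

A job returns the average $g_k$ of $E$ stochastic gradients at the model it received.

## 5 Theoretical Analysis

We adopt the three assumptions of Li et al. (2026), with an explicit bound on the initial gap.

**Assumption 5.1 (Smoothness).** $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

**Assumption 5.2 (Gradient noise).** Each query returns a fresh unbiased estimate of $\nabla F_k$ with variance at most $\sigma^2$. Here $\sigma>0$ may be arbitrarily small.

**Assumption 5.3 (Dissimilarity).** $\|\nabla F_k(w)-\nabla F(w)\|\le G$ for all $k$ and $w$.

The next two assumptions are used only in Theorem 5.9.

**Assumption 5.4 (Independent queues).** The processes $q_k(\cdot)$ are stationary and mutually independent. Their laws may differ.

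**Assumption 5.5 (A miss never improves the forecast).** $\pi_{k,j+1}\le\pi_{k,j}$ whenever $A_{k,j}=0$.

Fix a sufficiently small absolute constant $c_0>0$ and put

$$
s=\frac{c_0G}{\varepsilon},\qquad N=\Big\lfloor\frac{c_0L\Delta}{\varepsilon^2\ln^2K}\Big\rfloor .
$$

Throughout, we assume $s\ge3$ and $N\ge1$.

Call a set of traces *hard at horizon $T$* if the following holds for every $Q$ and $\delta>0$. There is **one** distribution over instances such that, on every trace in the set, every protocol with horizon $T$ and budget $Q$ succeeds with probability at most $\delta$.

### 5.1 A Fixed Objective Can Act Adaptively

A *test* is a probability distribution $\omega$ on nonempty sets $S\subseteq[K]$. Its *load* is

$$\max_k\sum_{S\ni k}\omega(S)\,\frac{K^2}{|S|^2}.$$

A set $B\subseteq[K]$ *passes* the test if $\omega\{S:S\cap B\ne\emptyset\}\ge1/6$. A *strategy* chooses its $j$-th test, of load at most $s^2$, as a function of the earlier answers $B_1,\dots,B_{j-1}$.

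A *relay* consists of answers $B_1,\dots,B_N$ that pass their tests, together with times $0=T_0<\dots<T_N\le T$. Every $k\in B_j$ must be able to submit and complete a job within $[T_{j-1},T_j]$.

**Theorem 5.6 (Relay theorem).** For every strategy and every $T$, the set of traces that admit no relay is hard at horizon $T$.

The instance has one node for each possible history. At each node, facilities reveal different but overlapping descent directions. A sequence of $O(\log K)$ layers separates these directions, and another $O(\log K)$ layers assemble their labels into a passing set. That set selects the next node.

### 5.2 Main Wall-Clock Results

Truncate a trace at $T$ by keeping the times $t<T$ and replacing by $\infty$ each turnaround that ends after $T$. A *forecaster* is any distribution $P$ on truncated traces. By the chain rule, $\ln(1/P(q))$ is the cumulative log-loss of its sequential forecasts.

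**Theorem 5.7 (Forecast bound).** Let $M=\lceil K/s\rceil$. For every forecaster $P$, the traces satisfying

$$
9\,b_M(q,T)+12\ln\frac1{P(q)}<N
$$

form a hard set at horizon $T$.

The objective can also find a slow set without a forecaster.

**Theorem 5.8 (Tracking bound).** Let $M$ be an integer with $K/s\le M\le K$, and set

$$
n=\Big\lceil\frac{K^2}{Ms^2}\Big\rceil,\qquad \ell=\Big\lceil24\,n\ln\frac{eK}M\Big\rceil .
$$

Call a trace *fast* if $[0,T]$ contains $\lfloor N/\ell\rfloor$ consecutive intervals with the following property. In each interval, every set of $M$ facilities can submit and complete at least $\ell/17$ jobs, one after another. The traces that are not fast form a hard set at horizon $T$.

**Theorem 5.9 (Minimax wall-clock time).** Suppose Assumption 5.4 holds.

(i) If $K\ge4s\ln\big(2K\Lambda^*(s/2)\big)$ and $N\ge50(K/s)\ln(eK)$, then

$$
T^*(\varepsilon)\ \ge\ \frac{N\,\Lambda^*(s/2)}{200\ln(eK)} .
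$$

(ii) Let $\nu=36(G/\varepsilon)\sqrt{\ln(eK)}$. Suppose that $\nu\le K$, that $\Lambda^*(\nu)$ is finite, and that Assumption 5.5 holds at this cutoff. Then Algorithm 1 gives

$$
T^*(\varepsilon)\ \le\ 2\Big\lceil\frac{20L\Delta}{\varepsilon^2}\Big\rceil\Lambda^*(\nu).
$$

**Remark 5.10 (Tightness).** Under both sets of conditions, the minimax time is $(L\Delta/\varepsilon^2)\,\Lambda^*(G/\varepsilon)$. This is up to a factor $O(\log^3K)$ outside $\Lambda^*$ and a factor $O(\sqrt{\log K})$ inside it. Up to logarithms, the required range is
$$G/K\lesssim\varepsilon\lesssim\min\{G,(L\Delta G/K)^{1/3}\}.$$

**Remark 5.11 (Predictable queues).** Averaging the first $K-M+1$ replies of a quorum round, with $M=\lceil K/s\rceil$, has bias at most $G/(s-1)=O(\varepsilon)$. By inequality (7) below, $O(L\Delta/\varepsilon^2)$ such rounds reach accuracy $O(\varepsilon)$ on every trace. If the forecaster's log-loss is at most $N/24$, Theorem 5.7 shows that $N/18$ rounds are necessary. Waiting for a quorum is then optimal up to $O(\log^2K)$ in rounds and a constant in accuracy. No independence or stationarity is needed.

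**Remark 5.12 (Frozen delays and few facilities).** Suppose delays are constant in time, with any joint law. Take $M=\lceil K/s\rceil$ in Theorem 5.8 and assume $N\ge\ell$. The time needed is at least $N/34$ times the $M$-th largest delay. For arbitrary traces with $K\le s$, taking $M=1$ shows that $\lfloor N/\lceil24\ln(eK)\rceil\rfloor$ fully synchronous rounds are necessary.

Appendices A–C contain the proofs.

## 6 Worked Examples

The rates below hold in the range of Theorem 5.9, and $\tilde\Theta$ hides powers of $\log K$.

### 6.1 Same Delay Distribution, Different Persistence

Let each delay be $1$ or $D$ with equal probability, redrawn with probability $1/\tau$ at each time. Assumption 5.5 holds because a miss leaves the facility in its slow state. For $\Lambda<D$,

$$\mu_\Lambda(m)=\tfrac12\big(1-\tfrac1{2\tau}\big)^{m\Lambda-1}.$$

Assume $K\ge\nu^2$ and $\nu>4$. For $\Lambda\ge2$ we have $m\mu_\Lambda(m)\le\tau/\Lambda$. For $\Lambda\le\tau$ we have $\mu_\Lambda(\lfloor\tau/\Lambda\rfloor)\ge1/4$. Hence $\Lambda^*(\nu)=\Theta(\min\{D,1+\tau\nu^2/K\})$. When both values of $\nu$ in Theorem 5.9 lie in this range,

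$$
T^*(\varepsilon)=\tilde\Theta\Big(\frac{L\Delta}{\varepsilon^2}\min\Big\{D,\ 1+\frac{\tau G^2}{K\varepsilon^2}\Big\}\Big).
$$

At every instant, a random half of the facilities replies in unit time. Persistence alone moves the cost of a step from $1$ to $D$.

### 6.2 Long Outages

Let the delay be $1$ at the epochs of a stationary renewal process and $\infty$ otherwise. Suppose $t$ consecutive times contain no epoch with probability $V(t)=(1+t/\tau)^{-a}$, where $0<a<1$. Both $V(t)$ and $V(t)-V(t+1)$ are log-convex. The hazard of the next epoch therefore decreases while a facility waits, which gives Assumption 5.5.

Here $\mu_\Lambda(m)=V(m\Lambda)$, and $mV(m\Lambda)$ increases with $m$. For $2\le\nu\le K$, condition (1) is thus decided at $m\approx K/\nu$, and $\Lambda^*(\nu)=\Theta(1+\tau\nu^{1+1/a}/K)$. For $s\ge4$ this gives

$$
T^*(\varepsilon)=\tilde\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big[1+\frac\tau K\Big(\frac G\varepsilon\Big)^{1+1/a}\Big]\Big).
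$$

Long memory raises the exponent of $1/\varepsilon$ in the queue term from $4$ to $3+1/a$.

## 7 Conclusion and Limitations

Independence between queues and data does not make the early arrivals a safe sample, because a non-convex objective can learn which facilities they are. Under Assumptions 5.4 and 5.5, the best cutoff depends on runs of misses, and forecasts serve as aggregation weights.

The results are worst-case over objectives. The hard instances have very large dimension, depending on $T$, $Q$ and $\sigma$, and their local objectives are only guaranteed to be $O(LG/\varepsilon)$-smooth. We do not treat exact gradients, function-value queries, or delays that depend on the submitted work. Algorithm 1 needs the true forecast probabilities and repeated submissions. We do not prove matching bounds for general queue laws with large forecast loss.

## References

- Alahyane, Comte and Jonckheere (2026). Optimization trade-offs in asynchronous federated learning: A stochastic networks approach. arXiv:2603.26231.
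- Amir, Koren and Livni (2021). SGD generalizes better than GD (and regularization doesn't help). COLT.
- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Begunov and Tyurin (2026). Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802.
- Beznosikov, Samsonov, Sheshukova, Gasnikov, Naumov and Moulines (2023). First order methods with Markovian noise: From acceleration to variational inequalities. NeurIPS.
- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Even (2023). Stochastic gradient descent under Markovian sampling schemes. ICML.
- Hardt and Ullman (2014). Preventing false discovery in interactive data analysis is hard. FOCS.
- Herbster and Warmuth (2001). Tracking the best linear predictor. *JMLR*.
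- Horvitz and Thompson (1952). A generalization of sampling without replacement from a finite universe. *JASA*.
- Li, Dey, Li, Raghavan, Madduri and Kim (2026). FedQueue: Queue-aware federated learning for cross-facility HPC training. arXiv:2605.02125.
- Livni (2022). Making progress based on false discoveries. arXiv:2204.08809.
- Maranjyan and Richtárik (2025). Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860.
- Rodio, Faticanti, Marfoq, Neglia and Leonardi (2023). Federated learning under heterogeneous and correlated client availability. INFOCOM.
- Simchowitz, El Alaoui and Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
- Steinke and Ullman (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. COLT.
- Tyurin (2024). Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.
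- Tyurin and Richtárik (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS.
- Valiant (1984). Short monotone formulae for the majority function. *Journal of Algorithms*.
- Wang and Ji (2022). A unified analysis of federated learning with arbitrary client participation. NeurIPS.

## Appendix A. Proof of Theorem 5.6

Throughout, $C$ denotes absolute constants and $h=\lceil\log_2(K+4)\rceil$.

Split $[K]$ into two nearly equal halves. Before each test of the strategy, insert two further tests: the point masses on these halves. Their loads are at most $9\le s^2$, and the strategy ignores their answers. The padded strategy has $N'=3N$ tests. We build an unscaled instance for it and rescale at the end.

### A.1 A Gadget for One Test

Fix a test $\omega$. Its gadget consists of *cells* arranged in $2h+1$ layers. A cell $\gamma$ has a weight $\omega_\gamma$ and a Euclidean space with a distinguished basis. Each basis vector has a nonempty *witness set* of facilities. We identify vectors with their coefficient arrays. The weights in each layer sum to one.

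**Ladder cells.** For $0\le i\le h$ and $S\in\operatorname{supp}\omega$, cell $(i,S)$ has weight $\omega(S)$ and space $\mathbb R^S$, with inner product

$$
\langle a,b\rangle_i=\Big(\sum_ka_k\Big)\Big(\sum_kb_k\Big)+2^i\sum_ka_kb_k .
$$

The basis vector $e_k$ has witness set $\{k\}$. Cells with $i=0$ are *bottom cells*. For $a$ in a cell $(h,S)$, put $\hat a=2^{h/2}a$. Since $|S|\le2^h$, the standard norm of $\hat a$ lies between $\|a\|_h/\sqrt2$ and $\|a\|_h$.

**Gate cells.** Give the cells $(h,S)$ height $0$. For $1\le i\le h$, every ordered triple $(\gamma_1,\gamma_2,\gamma_3)$ of cells of height $i-1$ defines a gate of height $i$, with weight $\omega_{\gamma_1}\omega_{\gamma_2}\omega_{\gamma_3}$. Its space is the direct sum of the three pairwise tensor products of its inputs' coefficient spaces, with the product basis declared orthonormal. The witness set of a product is the union of the witness sets of its factors. For gates, put $\hat a=a$.

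A gadget vector $c=(c_\gamma)$ has norm $\|c\|^2=\sum_\gamma\omega_\gamma\|c_\gamma\|^2$. Let $\mathcal D$ be the set where all coefficients are nonnegative and every $\|c_\gamma\|\le1$. Define the *drive* of a non-bottom ladder cell and of a gate by

$$
d_{(i,S)}(c)=c_{(i-1,S)},\qquad d_{(\gamma_1,\gamma_2,\gamma_3)}(c)=\bigoplus_{1\le i<i'\le3}\hat c_{\gamma_i}\otimes\hat c_{\gamma_{i'}} .
$$

Let $\Gamma(c)=\sum_\gamma\omega_\gamma\langle c_\gamma,d_\gamma(c)\rangle$, summed over non-bottom cells. Call a gate of height $h$ *sound* if the witness set of each of its basis vectors passes $\omega$.

**Lemma A.1.** The unsound gates of height $h$ have total weight at most $1/16$. On the cone $\{(r,c):r\ge0,\ c\in r\mathcal D\}$, the function $\tilde\Gamma(r,c)=r^2\Gamma(c/r)$, extended by zero at the origin, has a $Ch$-Lipschitz gradient that vanishes at the origin. It satisfies $0\le\tilde\Gamma\le Chr^2$ and $\partial_r\tilde\Gamma\ge-2hr$.

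*Proof.* Fix a set $B$ that fails $\omega$. Let $p_i$ be the weight of the cells of height $i$ having a basis vector whose witness set lies in $B$. Then $p_0<1/6$ and $p_{i+1}\le3p_i^2$. Hence $p_h\le2^{-2^h}\le2^{-K-4}$. A union bound over $B$ proves the first claim.

Each term of $\Gamma$ is a weight times either a bilinear form of norm at most $\sqrt2$ or a sum of three trilinear forms of norm at most $1$. The terms containing a cell $\gamma$ have total weight at most $4\omega_\gamma$, counted with multiplicity. On $\mathcal D$ we therefore have $0\le\Gamma\le Ch$, $\|\nabla\Gamma\|\le C\sqrt h$ and $\|\nabla^2\Gamma\|\le C$.

For $r>0$, the second derivative of $\tilde\Gamma$ in direction $(\dot r,\dot c)$ is

$$2\dot r^2\Gamma+2\dot r\langle\nabla\Gamma,u\rangle+\nabla^2\Gamma[u,u],\qquad u=\dot c-\dot r\,c/r .$$

Since $\|c/r\|^2\le2h+1$, its absolute value is at most $Ch(\dot r^2+\|\dot c\|^2)$. The gradient tends to zero at the origin by homogeneity. Finally, the ladder terms of $\tilde\Gamma$ do not depend on $r$. The gate terms are proportional to $1/r$ and total at most $\sqrt3\,hr^2$. This gives the last bound. ∎

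### A.2 The Objective

Build a tree of depth $N'$ as follows. Each internal node $v$ has a test $\omega_v$ and its own gadget. Its children are the basis vectors of its sound gates. A child $v'$ inherits the witness set of that basis vector, denoted $B(v')$. The test at a node is the one the padded strategy chooses after the witness sets on the path to that node.

Give each node a scalar $r_v$ and each internal node a gadget vector $c_v$. The root's scalar is the constant $2$. Let $r_j$ and $c_j$ collect the variables at depth $j$. They form a Euclidean space $H_j$, and we put $H=\bigoplus_{j=0}^{N'}H_j$. All gradients refer to this Euclidean structure.

**The common part.** If child $v'$ is a basis vector of gate $\gamma$ at node $v$, let $(Jc_j)_{v'}$ be $\sqrt{\omega_\gamma}$ times the corresponding coefficient of $c_v$. Then $\|J\|\le1$. On the compact convex set

$$\mathcal C=\{r_v\ge0,\ \ \|r_j\|\le3,\ \ c_v\in r_v\mathcal D_v\},$$

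define

$$
f=\frac A2\sum_{j=1}^{N'}\|r_j\|^2+\sum_v\tilde\Gamma_v(r_v,c_v)+\sum_{j<N'}\langle r_{j+1},Jc_j\rangle .
$$

We choose $A=O(h)$ below. By Lemma A.1, $\nabla f$ is $Ch$-Lipschitz and $0\le f\le ChN$. For $\beta$ at least twice this Lipschitz constant, put

$$
g(z)=\max_{y\in\mathcal C}\Big\{f(y)+\beta\langle z,y\rangle-\frac\beta2\|y\|^2\Big\}.\tag{2}
$$

The maximand is $\beta/2$-strongly concave. Its maximizer $y(z)$ is therefore unique and $2$-Lipschitz, and $\nabla g(z)=\beta y(z)$.

**The local part.** Let $\rho_R$ be a smooth radial map that equals the identity on the ball of radius $R$ and satisfies

$$\|\rho_R(x)\|\le\min\{\|x\|,2R\},\qquad\|D\rho_R\|\le1,\qquad\|D^2\rho_R\|\le C/R .$$

Its Jacobian at $x$ is a linear combination of $I$ and $xx^\top$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_j=\chi(\|r_j\|)$ and $a_j=\chi_1\cdots\chi_j(1-\chi_{j+1})$.

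Let $c_j^0$ be the part of $c_j$ in bottom cells. Define a linear map $Y_{j,k}$ from the $r_j$ variables to the $c_j^0$ variables. It sends the unit vector of $v$ to the vector equal to $(K/|S|)e_k$ in each bottom cell $(0,S)$ of $v$ with $k\in S$, and to zero elsewhere. Its columns are orthogonal, so the load bound gives $\|Y_{j,k}\|\le\sqrt2\,s$. The average $\bar Y_j$ over $k$ places $\mathbf 1_S/|S|$ in cell $(0,S)$, so $\|\bar Y_j\|\le\sqrt2$. Define

$$
\kappa_k(z)=\sum_{j<N'}a_j\,\big\langle Y_{j,k}\,\rho_4(r_j),\ \rho_4(c_j^0)\big\rangle,\qquad\bar\kappa=\frac1K\sum_k\kappa_k .
$$

**Lemma A.2.** The value, gradient and Hessian of $\bar\kappa$ are bounded by an absolute constant $C_1\ge1$. Those of $\kappa_k$ are bounded by $C_1s$.

*Proof.* Each inner product satisfies such bounds, and $\sum_ja_j\le1$. It suffices to show that $\sum_j|\dot a_j|$ and $\sum_j|\ddot a_j|$ are at most $C$ along any unit-speed line.

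Since $1-\chi\ge0$ has bounded second derivative, $(\chi')^2\le C(1-\chi)$. Thus $|\dot\chi_i|\le C\sqrt{1-\chi_i}\,\|\dot r_i\|$ and $|\ddot\chi_i|\le C\|\dot r_i\|^2$. For $i<l$, put $P_i=\prod_{m<i}\chi_m$ and $P_{il}=\prod_{m<l,\,m\ne i}\chi_m$. Direct differentiation gives

$$
\sum_j\Big|\frac{\partial a_j}{\partial\chi_i}\Big|\le2P_i,\qquad\sum_j\Big|\frac{\partial^2a_j}{\partial\chi_i\partial\chi_l}\Big|\le2P_{il},\qquad \frac{\partial^2a_j}{\partial\chi_i^2}=0.
$$

Moreover, $\sum_iP_i(1-\chi_i)\le1$ and $\sum_{i<l}P_{il}(1-\chi_i)(1-\chi_l)\le1$. These sums are the probabilities of at least one and at least two failures among independent coins with success probabilities $\chi_i$. The chain rule and Cauchy–Schwarz finish the proof. ∎

Fix $A=2h+C_1+1$, and choose $\beta=O(h)$ as above with $\beta\ge40C_1(C_1+1)$. Put $R_0=3\sqrt{2h+2}+1$, so that each depth block of a point of $\mathcal C$ has norm at most $R_0-1$.

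Take linear isometries $U_j:H_j\to\mathbb R^d$ and let $U=\bigoplus_jU_j$. Let $\rho$ apply $\rho_{R_0}$ to each of the $N'+1$ blocks of $x$. The unscaled local objectives are

$$
F_k(x)=\frac\beta2\|x\|^2-(g+\kappa_k)\big(U^\top\rho(x)\big).
$$

There is an absolute constant $C_2$ such that

$$
\nabla F\text{ is }C_2h\text{-Lipschitz},\qquad\|\nabla F_k-\nabla F\|\le C_2s,\qquad F(0)-\inf F\le C_2hN.\tag{3}
$$

For the first bound, each block of $\nabla(g+\bar\kappa)$ has norm at most $\beta R_0$, so the curvature of $\rho$ contributes only $C\beta$. The second follows from Lemma A.2. For the third, $F(0)\le0$ because $y=0$ is feasible in (2). Also $g(z)-\frac\beta2\|z\|^2\le\max f$ and $\|U^\top\rho(x)\|\le\|x\|$, so $F\ge-\max f-C_1$.

### A.3 Stationary Points Reach the Leaves

**Lemma A.3.** If $\|\nabla F(x)\|\le1/40$, the $H_{N'}$ block of $z=U^\top\rho(x)$ has norm greater than $1$.

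*Proof.* Write $y=y(z)$. The formula for $\nabla F$ gives $\|x_j\|\le\|y_j\|+(C_1+1)/\beta<R_0$. So $\rho$ is the identity near $x$, and

$$\|\beta(z-y)-\nabla\bar\kappa(z)\|\le1/40 .$$

It follows that $\|z-y\|\le1/(40C_1)$. Optimality in (2) and Lemma A.2 now give

$$
\langle\nabla(f+\bar\kappa)(y),\,y'-y\rangle\le\tfrac1{20}\|y'-y\|\qquad\text{for all }y'\in\mathcal C.\tag{4}
$$

In the rest of the proof, $r$ and $c$ denote the coordinates of $y$. By Lemma A.1, every non-root node satisfies

$$
\partial f/\partial r_v\ge(C_1+1)\,r_v+(Jc)_v.\tag{5}
$$

*Step 1: no $\|r_j\|$ with $j\ge1$ lies in $[1,2]$.* Otherwise, multiplying $r_j$ by $3/2$ is feasible. By (5), the derivative of $f+\bar\kappa$ per unit length in this direction is at least $1$. This contradicts (4).

*Step 2: the gadgets before the first small block are mostly filled.* Suppose $\|r_{j+1}\|<1$ for some $j$, and take the least such $j$. Then $\|r_j\|\ge2$, and $\bar\kappa=\langle\bar Y_jr_j,c_j^0\rangle$ near $y$.

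At a node $v$ of depth $j$ with $r_v>0$, call a cell *full* if $\|c_{v,\gamma}\|\ge r_v/2$. Call it *fed* if it is a bottom cell, a ladder cell whose predecessor is full, or a gate with at least two full inputs. Let $\eta_v$ be the total weight of the cells that are fed but not full. Put $\eta=\sum_vr_v^2\eta_v/\|r_j\|^2$.

To each such cell, add a vector of norm $r_v/2$ in the direction of its drive, or of $\mathbf 1_S$ for a bottom cell. The resulting point is feasible, and the displacement has norm $\|r_j\|\sqrt\eta/2$.

Near $y$ and for fixed $r$, the function $f+\bar\kappa$ is a polynomial in $c_j$ with nonnegative coefficients. We may therefore bound its derivative below using only each cell's own term. That term contributes at least $\omega_\gamma r_v^2/2$ for a bottom cell, $\omega_\gamma r_v^2/4$ for another ladder cell, and $\omega_\gamma r_v^2/16$ for a gate. By (4),

$$\|r_j\|^2\eta/16\le\|r_j\|\sqrt\eta/40,$$

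so $\eta\le1/25$. By Markov's inequality, the nodes with $\eta_v\le1/12$ carry at least half of $\|r_j\|^2$.

*Step 3: they push the next block.* At such a node, let $p_i$ be the weight of the cells of height $i$ that are not full. A ladder whose top cell is not full contains a fed cell that is not full. So $p_0\le\eta_v$. Also $p_{i+1}\le3p_i^2+\eta_v$, and induction gives $p_h\le1/6$. By Lemma A.1, the full sound gates have weight at least $3/4$. Hence

$$\|Jc_j\|^2\ge\tfrac12\|r_j\|^2\cdot\tfrac34\cdot\tfrac14\ge\tfrac38 .$$

Adding $Jc_j/\|Jc_j\|$ to $r_{j+1}$ is feasible, and $\bar\kappa$ has zero derivative in this direction. By (5), the derivative of $f$ is at least $\sqrt{3/8}$. This contradicts (4).

Thus $\|r_{N'}\|>2$. The lemma follows because $\|z-y\|\le1/40$. ∎

### A.4 What a Gradient Reveals

A *state* assigns a set $W_v\subseteq[K]$ to each internal node, representing the facilities heard there. The root is *open*, and a child $v'$ of $v$ is open if $B(v')\subseteq W_v$. We require $W_v=\emptyset$ unless $v$ is open. Ancestors of open nodes are then open, and unions of states are states.

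A basis vector in the gadget of $v$ is *known* if its witness set lies in $W_v$. The subspace $V\subseteq H$ of the state is spanned by the known basis vectors and by the coordinates $r_v$ of open non-root nodes.

**Lemma A.4.** If $k\in W_v$ for every open internal node $v$, then $\nabla(g+\kappa_k)$ maps $V$ into $V$.

*Proof.* Let $z\in V$. The gradients of the $a_j$ are radial in the blocks $r_i$. The maps $Y_{j,k}$ and their adjoints preserve $V$, as do $\rho_4$ and its Jacobians at points of $V$. Hence $\nabla\kappa_k(z)\in V$.

It remains to show that $y(z)\in V$. Let $y$ maximize (2) over $\mathcal C\cap V$, and let $\phi$ be the differential of the maximand at $y$. We show that the linear functional $\phi$ attains its maximum over $\mathcal C$ in $V$. Then $y$ satisfies the optimality condition on all of $\mathcal C$, and so $y=y(z)$.

At a node that is not open, $r_v$, $c_v$, $(Jc)_v$ and the children's scalars all vanish at $y$. So $\phi$ vanishes on that node's variables, and we may set them to zero.

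Now fix the scalars of the open nodes and maximize $\phi$ cell by cell. In a gate, $\phi$ vanishes on every unknown basis vector. Indeed, its drive coordinate has an unknown factor, and every product or child built from it is unknown or not open. We may therefore set unknown gate coefficients to zero.

In a ladder cell $(i,S)$, the functional $\phi$ is $\omega_v(S)$ times a functional of the form

$$
a\mapsto\alpha\sum_ma_m+2^i\sum_mu_ma_m,\qquad\operatorname{supp}u\subseteq W_v,\qquad\sum_mu_m\ge\alpha.\tag{6}
$$

To see this, consider its three possible sources.

- The predecessor and the term $\beta(z-y)$ contribute $\langle b,a\rangle_i$ with $b$ supported on $W_v$. Here $u=b$ and $\alpha=\sum b_m$.
- The successor contributes $\langle a,b\rangle_{i+1}$ with $b\ge0$ supported on $W_v$. Here $u=2b$ and $\alpha=\sum b_m\ge0$.
- Gates contribute $\alpha=0$ and a nonnegative $u$ supported on $W_v$.

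Let $a^*$ maximize (6) minus $\frac12\|a\|_i^2$ over nonnegative $a$ supported on $W_v$. For every $m\in W_v\cap S$, optimality gives

$$\alpha-\sum_{m'}a^*_{m'}+2^i(u_m-a^*_m)\le0 .$$

If $\alpha>\sum a^*_m$, these inequalities yield $\sum u_m\le\sum a^*_m<\alpha$, contrary to (6). So $\alpha\le\sum a_m^*$, which is exactly the optimality condition for the coordinates outside $W_v$.

Thus $a^*$ is the projection, onto the whole nonnegative cone, of the vector representing (6). A nonnegative multiple of $a^*$ therefore maximizes (6) over the intersection of that cone with any centered ball. This maximizer lies in $V$. ∎

Fix a trace. The *server's state* at time $t$ is the union of the states of all jobs returned by time $t$. The *state of a job* submitted to $k$ at time $t$ starts from the server's state at $t$. We then add $k$ at every open internal node, repeating until nothing changes. By Lemma A.4, the job's subspace is invariant under $\nabla(g+\kappa_k)$.

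**Lemma A.5.** If a leaf is open at the server at time $T$, the trace admits a relay for the original strategy.

*Proof.* Let $v_0,\dots,v_{3N}$ be the path to the leaf. Put $B_j=B(v_{3j})$, and let $T_j$ be the first time at which $v_{3j}$ is open at the server. By soundness, each $B_j$ passes its test.

Let $k\in B_j$. Only jobs at $k$ add $k$ to a state. So some job at $k$ that returned by $T_j$ had $v_{3j-1}$ open.

The sets $B(v_{3j-2})$ and $B(v_{3j-1})$ meet different halves of $[K]$, so one of them contains a facility other than $k$. That entry was already in the server's state when the job was submitted. Hence $v_{3j-3}$ was open at the server at that time, and the job was submitted no earlier than $T_{j-1}$. ∎

### A.5 Arbitrary Protocols and Final Scaling

Draw the $U_j$ independently and uniformly. Add independent $\mathcal N(0,\sigma_0^2I/p)$ noise to every gradient, where $p=(N'+1)d$ and $\sigma_0=\sigma/(40\varepsilon)$.

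**Lemma A.6.** For all sufficiently large $d$, uniformly over traces and protocols, the output $\hat x$ has the following property with probability at least $1-\delta$: the vector $U^\top\rho(\hat x)$ lies within distance $1$ of the server's subspace at time $T$.

*Proof.* Fix the trace and the protocol's random seed. Order the queries $x_1,x_2,\dots$ by submission time and then within jobs, and count the output as the last query. There are at most $I=KTQ+1$ of them. Let $\Pi_i$ project onto the subspace of the job making query $i$, or onto the server's final subspace for the output. Put

$$e_i=\|U^\top\rho(x_i)-\Pi_iU^\top\rho(x_i)\| .$$

Consider an ideal oracle with the same noise and with mean

$$\beta x_i-D\rho(x_i)\,U\,\nabla(g+\kappa_k)\big(\Pi_iU^\top\rho(x_i)\big).$$

By Lemma A.4, this mean depends on $U$ only through $U\Pi_i$. The subspace of a query contains the subspaces of all queries on which it depends. Under the ideal law, $x_i$ is therefore a function of $U\Pi_i$ and of noise independent of $U$.

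Given $U\Pi_i$, the rest of each $U_j$ is a uniform isometry into an orthogonal complement. For $d\ge2\dim H$, this gives $\mathbb E_{\rm ideal}[d\,e_i^2]\le Z^2$, where $Z^2=8R_0^2\dim H$.

The real and ideal means differ by at most $L_0e_i$, where $L_0=2\beta+C_1s$. For thresholds $\theta_1,\theta_2,\dots$, let $\mathcal E_i$ be the event that $\sqrt d\,e_l\le\theta_l$ for all $l<i$.

Shifting the mean of the noise by $u$ gives a likelihood ratio with second moment $\exp(p\|u\|^2/\sigma_0^2)$. By successive conditioning, the likelihood ratio of the first $i-1$ answers, restricted to $\mathcal E_i$, has ideal second moment at most

$$X_i=\exp\Big((N'+1)L_0^2\sigma_0^{-2}\sum_{l<i}\theta_l^2\Big).$$

The Cauchy–Schwarz and Markov inequalities give

$$\mathbb P_{\rm real}\big(\mathcal E_i,\ \sqrt d\,e_i>\theta_i\big)\le\sqrt{X_i}\,Z/\theta_i .$$

Choose $\theta_i=IZ\sqrt{X_i}/\delta$ recursively. These thresholds do not depend on $d$, the trace or the protocol. With probability at least $1-\delta$, every $e_i$ is at most $\theta_i/\sqrt d$. Taking $d>\max_i\theta_i^2$ finishes the proof. ∎

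Suppose the trace admits no relay. By Lemma A.5, the server's final subspace is orthogonal to $H_{N'}$. Lemmas A.3 and A.6 then give $\|\nabla F(\hat x)\|>1/40$ with probability at least $1-\delta$.

Finally, replace $F_k$ by $w\mapsto40\varepsilon\lambda F_k(w/\lambda)$, where $\lambda=40C_2h\varepsilon/L$. The gradient threshold becomes $\varepsilon$ and the noise variance becomes $\sigma^2$. By (3), the new objective is $L$-smooth, with dissimilarity at most $40C_2\varepsilon s$ and gap at most $1600C_2^2h^2\varepsilon^2N/L$. Since $h\le C\ln K$, these are at most $G$ and $\Delta$ for small $c_0$. This proves Theorem 5.6. ∎

## Appendix B. Proofs of Theorems 5.7 and 5.8

### B.1 Proof of Theorem 5.7

Treat each truncated trace $q$ as an expert with a clock $u_q$, initially $0$, and a weight, initially $P(q)$. The expert proposes a set of $M$ facilities with the largest values of $D_k(u_q)$ on its own trace. If an answer meets this set, the expert halves its weight and replaces $u_q$ by $D(u_q)$. We use the convention $D_k(u)=\infty$ for $u\ge T$.

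The strategy's test is the weighted distribution of the proposals. Its load is at most $K^2/M^2\le s^2$. Each passing answer multiplies the total weight by at most $11/12$.

Suppose the trace $q$ admits a relay. We claim that $u_q\le T_j$ after step $j$. Indeed, if $B_j$ meets the proposal of $q$ at facility $k$, induction gives

$$T_j\ge D_k(T_{j-1})\ge D_k(u_q)\ge D(u_q).$$

So expert $q$ halves its weight at most $b_M(q,T)$ times, and

$$P(q)\,2^{-b_M(q,T)}\le(11/12)^N\le e^{-N/12}.$$

Thus $N\le9b_M(q,T)+12\ln(1/P(q))$. Theorem 5.6 completes the proof. ∎

### B.2 Proof of Theorem 5.8

Since $M\ge K/s$, we have $n\le M$. Let $\Omega$ be the compact convex set of tests that are supported on $n$-element sets and have load at most $s^2$.

For an $M$-element set $S^*$, let $\omega^*$ be uniform on its $n$-element subsets. Its load is $K^2/(Mn)\le s^2$. The uniform test $\omega_1$ on all $n$-element sets also belongs to $\Omega$, and

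$$\mathrm{KL}(\omega^*\|\omega_1)=\ln\frac{\binom Kn}{\binom Mn}\le n\ln\frac{eK}M\le\frac\ell{24}.$$

The strategy works in phases of $\ell$ steps and starts each phase from $\omega_1$. After answer $B_j$, it halves the probability of every set that meets $B_j$ and renormalizes, obtaining $\omega_j'$. It then takes $\omega_{j+1}=\arg\min_{\omega\in\Omega}\mathrm{KL}(\omega\|\omega'_j)$.

The Pythagorean inequality for this projection gives $\mathrm{KL}(\omega^*\|\omega_{j+1})\le\mathrm{KL}(\omega^*\|\omega_j')$. If $B_j$ passes, the normalizing constant is at most $11/12$. Therefore

$$
\mathrm{KL}(\omega^*\|\omega_{j+1})\le\mathrm{KL}(\omega^*\|\omega_j)+(\ln2)\,\mathbf 1\{B_j\cap S^*\ne\emptyset\}-\tfrac1{12}.
$$

Summing over a phase shows that at least $\ell/(24\ln2)\ge\ell/17$ of its answers meet $S^*$. This holds for every $S^*$, because the strategy does not depend on it. In a relay, each such answer supplies a job at a facility of $S^*$ within its own interval $[T_{j-1},T_j]$. So every trace that admits a relay is fast, and Theorem 5.6 applies. ∎

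## Appendix C. Proof of Theorem 5.9

### C.1 Lower Bound

Suppose a set of traces is hard at horizon $T$ and has probability at least $1/2$. Averaging over instances with $\delta<1/6$ shows that $T^*(\varepsilon)>T$. Every relay takes time at least $N$, which settles the case $\Lambda^*(s/2)=1$.

Otherwise put $\Lambda=\Lambda^*(s/2)-1$. By (1), some $m$ satisfies

$$\mu:=\mu_\Lambda(m)>\max\{2/s,\ 4K/(ms^2)\}.$$

Use the strategy of Appendix B.2 with $M=\lceil\mu K/2\rceil\ge K/s$. Then $n\le m$ and $n\le2K/s$. Hence $\ell\le25n\ln(eK)\le N$.

Call a time $t$ *congested* if at least $M$ facilities have turnaround greater than $\Lambda$ throughout $[t,t+n\Lambda)$. By Assumption 5.4, the number of such facilities is a sum of independent indicators with mean at least $\mu K$. The Chernoff bound shows that $t$ is uncongested with probability at most

$$e^{-\mu K/8}\le e^{-K/(4s)}\le\frac1{2K\Lambda}.$$

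A phase of a relay that starts at a congested time lasts at least $n\Lambda$. Otherwise it would contain $\ell/17\ge n$ successive jobs, each longer than $\Lambda$.

Let $N_0=\lfloor N/\ell\rfloor$ and $T=\lfloor N_0n\Lambda/2\rfloor$. In a relay within horizon $T$, at least $N_0/2$ phases last less than $n\Lambda$. They start at distinct uncongested times. By Markov's inequality, a relay exists with probability at most

$$\frac{T/(2K\Lambda)}{N_0/2}\le\frac n{2K}\le\frac12 .$$

Theorem 5.6 now gives

$$T^*(\varepsilon)>\frac{N_0n\Lambda}2\ge\frac{Nn\Lambda}{4\ell}\ge\frac{N\,\Lambda^*(s/2)}{200\ln(eK)}.\qquad∎$$

### C.2 Aggregation Error

Take $\Lambda=\Lambda^*(\nu)$, fix a round $r$, and write $\pi_k=\pi_{k,2r}$. By Assumption 5.5, facility $k$ misses the next $m$ windows with conditional probability at least $(1-\pi_k)^m$. This is at least $1/2$ when $\pi_k\le1/(2m)$. Stationarity therefore gives

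$$\frac1K\sum_k\mathbb P\Big(\pi_k\le\frac1{2m}\Big)\le2\mu_\Lambda(m).$$

Let $\zeta$ be the fraction of facilities with $\pi_k\le1/(2m_0)$, and define

$$\varrho=\zeta^2+\frac1{K^2}\sum_{k:\ \pi_k>1/(2m_0)}\frac{1-\pi_k}{\pi_k}.$$

By (1), $\mathbb E\zeta\le2/\nu$. Independence and $\nu\le K$ give $\mathbb E\zeta^2\le4/\nu^2+2/(\nu K)\le6/\nu^2$.

For $\pi>1/(2m_0)$,

$$\frac{1-\pi}\pi\le2(1-\pi)+4\sum_{m=1}^{m_0-1}\mathbf 1\Big\{\pi\le\frac1{2m}\Big\}.$$

For $m=1$ and for all $m<m_0$, condition (1) reads $\mu_\Lambda(m)\le K/(m\nu^2)$. The second term of $\varrho$ thus has expectation at most $(10+8\ln K)/\nu^2$. Altogether,

$$\mathbb E\varrho\le\frac{16\ln(eK)}{\nu^2}\le\frac{\varepsilon^2}{80G^2}.$$

Condition on all earlier indicators and gradient answers. The iterate and the forecasts are then fixed, and the $A_{k,2r}$ are independent Bernoulli variables with means $\pi_k$. Put $u_k=\nabla F_k(w^{(r)})-\nabla F(w^{(r)})$. A bias–variance decomposition gives, conditionally,

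$$\mathbb E\Big\|\frac1K\sum_k(\alpha_k-1)u_k\Big\|^2\le G^2\varrho,\qquad\mathbb E\Big(\frac1K\sum_k\alpha_k-1\Big)^2=\varrho .$$

So the round is skipped with probability at most $4\,\mathbb E\varrho\le1/20$, using $\varepsilon\le G$.

Let $I_r$ indicate that the round is not skipped, and let $\bar g$ be its aggregate. The $u_k$ sum to zero, and the normalized weights are nonnegative and sum to one. Hence

$$\mathbb E\big[I_r\|\bar g-\nabla F(w^{(r)})\|^2\big]\le4G^2\,\mathbb E\varrho+\frac{\sigma^2}E\le\frac{\varepsilon^2}{20}+\frac{\sigma^2}E .$$

### C.3 Telescoping Sum and Final Bound

For any vector $\bar g$, smoothness gives

$$
F(w-\bar g/L)\le F(w)-\frac1{2L}\Big(\|\nabla F(w)\|^2-\|\bar g-\nabla F(w)\|^2\Big).\tag{7}
$$

Take $R=\lceil20L\Delta/\varepsilon^2\rceil$ and $E=\lceil10\sigma^2/\varepsilon^2\rceil$. Summing (7) over the rounds that are not skipped yields

$$\frac1R\sum_{r<R}\mathbb E\big[I_r\|\nabla F(w^{(r)})\|^2\big]\le\frac{2L\Delta}R+\frac{\varepsilon^2}{20}+\frac{\sigma^2}E\le\frac{\varepsilon^2}4 .$$

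By Markov's inequality, the output fails with probability at most $1/20+1/4<1/3$. Algorithm 1 takes time $2\Lambda R$, which proves part (ii). ∎
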